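# One Cycle, Many Unknown Functions: Parameter and Function Discovery from Separate Revisits

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant and an unknown function $u(y)$ in a differential equation can be learned together when the trajectory returns to an earlier value of $y$. If $y$ has three or more coordinates, this rarely happens, although on a periodic orbit each coordinate returns separately. We ask whether separate returns suffice when $u=u_1(y_1)+\dots+u_k(y_k)$. For cycles on which each coordinate rises and falls once, we characterize stable recovery for every $k\ge2$. The cycle must be nondegenerate, and the coordinates must cover their ranges during disjoint closed sets of times. An explicit series then decides whether the constant is identifiable and recovers the unknowns. For $k\ge3$, samples with spacing $D$ leave an error of exact order $D^{1-\delta}$, where $\delta$ is the Hausdorff dimension of a Cantor set determined by the cycle. For analytic nondegenerate cycles with $k\ge3$, the same condition is necessary for uniqueness itself.

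## 1 Introduction

Physics-informed neural networks (Raissi et al., 2019) and universal differential equations (Rackauckas et al., 2020) fit unknown parts of a differential equation to data. Such a fit is interpretable only if the data determine it, and an unknown function can often absorb a change in a constant. Manor and Kohandel (2025) gave a condition that prevents this for

$$\dot x_q=\beta g(y)+C(x)u(y)+d(x),\qquad y=H(x)\in\mathbb R^k .$$

They recover $\beta$ and $u$ from data containing two states with the same $y$, different values of $C$, and $g(y)\ne0$. For Lipschitz $u$, they also give an error bound linear in the distance between two nearly equal values of $y$.

A curve in $\mathbb R^k$ with $k\ge3$ typically does not cross itself. On a periodic orbit, however, each coordinate returns to its values at its own times. We ask: **if $u$ is additive, can these separate revisits replace a simultaneous one?** Counting suggests that they cannot, since two visits to a level give only two equations. We show that one period, with two visits to each level, can nevertheless determine arbitrarily many unknown functions.

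There are four results. The first is a necessary and sufficient condition for stable recovery, with the best constant. The second is an exact test and formula for $\beta$. The third gives matching upper and lower error bounds for sampled data. The fourth shows that uniqueness and stability are equivalent for analytic nondegenerate cycles with $k\ge3$.

Section 2 describes earlier work and the setting. Section 3 contains the theorems, the last two of which are proved in the Appendix. Sections 4 and 5 treat three examples, and Sections 6 and 7 discuss scope and open questions.

## 2 Background and Related Work

Loman, Browning and Baker (2026) study identifiability of unknown functions by differential algebra, allowing unlimited data. Boullé et al. (2026) study identification from one experiment with a finite dictionary. Here the data lie on one closed curve and the unknowns are arbitrary Lipschitz functions. In statistics, the resulting ambiguity is called concurvity (Donnell et al., 1994).

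The closest mathematical work concerns hyperbolic boundary problems. John (1941) studied $u_1(y_1)+u_2(y_2)=0$ on a convex curve by composing two involutions. The same circle map underlies Jaming and Kellay (2018), and Dyatlov, Wang and Zworski (2021) work under the assumption that it is Morse–Smale. For $k=2$, our stability criterion amounts to that familiar condition. Paneah (2003) and Shalit (2005) use two-generator dynamics to treat three linear features on a curvilinear triangle with two characteristic sides. We know of no earlier stability characterization or sharp sampling rate for $k\ge3$ features on a smooth cycle.

### 2.1 Combination Chemotherapy Example

The chemotherapy model of Manor and Kohandel assumes that the effect of the drug is linear in its concentration. With $k$ drugs and unknown dose–response curves, a natural counterpart is

$$\dot N=\beta N(1-N)-N\sum_{j=1}^k u_j(C_j),\qquad \dot C_j=-\gamma_jC_j+I_j(t). \tag{1}$$

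Under periodic dosing, the vector $(C_1,\dots,C_k)$ need never repeat within a period.

### 2.2 Problem of Separate Revisits

Let $k\ge2$, and let $x(t)$ be a smooth periodic solution of a system containing the equation

$$\dot x_q=\beta g(x)+C(x)\sum_{j=1}^k u_j(y_j)+d(x),\qquad y_j=H_j(x)\in\mathbb R .$$

The functions $g,C,d,H_j$ are known and smooth, and $C\ne0$ on the orbit. On the time circle $\mathbb T$, put $f=(\dot x_q-d)/C$ and $G=g/C$. Then

$$f=\beta G+\sum_j v_j,\qquad v_j=u_j\circ y_j. \tag{2}$$

Each $u_j$ is sought on the range of $y_j$, up to an additive constant.

**Standing assumption.** Each $y_j(t)$ has exactly two critical points, called turning points, and $\ddot y_j\neq0$ at both.

Let $\sigma_j(t)$ be the other time at which $y_j$ takes the value $y_j(t)$, with the turning points fixed. By the Morse lemma, $\sigma_j$ is a smooth orientation-reversing involution, and it is analytic if $y_j$ is. A tuple $v=(v_j)$ is *admissible* if $v_j\circ\sigma_j=v_j$ for every $j$.

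Let $\Gamma$ be the group of reduced words $w=\sigma_{j_n}\cdots\sigma_{j_1}$, where $j_{i+1}\neq j_i$. Write $|w|=n$, and let $\Gamma_j$ be the set of words with $j_1=j$. The even words form a free group $\Gamma^+$ of rank $k-1$. Since $\phi+\phi\circ\sigma_j$ is $\sigma_j$-invariant, telescoping shows that

$$\phi-(-1)^{|w|}\phi\circ w\quad\text{is the sum of an admissible tuple as smooth as }\phi. \tag{3}$$

A *chain* is a sequence of times $t_i=\sigma_{j_i}t_{i-1}$ with labels $j_{i+1}\ne j_i$. Its *weights* are $\ell_i=|w_i'(t_0)|$, where $w_i$ is the word leading from $t_0$ to $t_i$ along the chain. Changing the base point multiplies all weights by one factor.

The cycle is *nondegenerate* if $w'(t)\ne1$ whenever a nonempty even word $w$ fixes $t$. It has *disjoint windows* if there are pairwise disjoint closed sets $W_1,\dots,W_k\subset\mathbb T$ with

$$y_j(W_j)=y_j(\mathbb T),\qquad\text{equivalently}\qquad W_j\cup\sigma_jW_j=\mathbb T .$$

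**Remark 2.1.** On a nondegenerate cycle, $w\mapsto w'(t)$ is an injective homomorphism on the stabilizer of $t$ in $\Gamma^+$. This stabilizer is thus an abelian subgroup of a free group, so it is trivial or infinite cyclic. For $k\ge3$ there is therefore no finite orbit. It follows that $\Gamma^+$ has a unique minimal closed invariant set $\mathcal M$, which is either $\mathbb T$ or a Cantor set (Ghys, 2001). This set is $\Gamma$-invariant and lies in the closure of every orbit.

Below, $A$ and $c$ denote positive constants that may change from line to line.

## 3 Establishing Uniqueness and Stability

### 3.1 Stability with Disjoint Windows

Define

$$S_j(t)=\sum_{w\in\Gamma_j}|w'(t)|,\qquad R_j=1+\sum_{i\ne j}S_i .$$

**Theorem 3.1 (Stability with Disjoint Windows).** *The following are equivalent.*

*(a) There is $K$ such that $\max_j\|v_j'\|_\infty\le K\|\sum_jv_j'\|_\infty$ for all Lipschitz admissible tuples.*

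*(b) There are $K$ and an integer $r\ge1$ such that all smooth admissible tuples satisfy*
$$\max_j\|v_j\|_{C^r}\le K\Big(\Big\|\sum_jv_j\Big\|_{C^r}+\max_j\|v_j\|_\infty\Big).$$

*(c) Every two-sided infinite chain has $\inf_i\ell_i=0$.*

*(d) The cycle is nondegenerate and has disjoint windows.*

*When these hold, the least constant in (a) is $\max_{j,t}\min\{S_j(t),R_j(t)\}$.*

We call such a cycle *stable*. The proof uses a lemma whose compactness argument is modeled on the theory of exponential dichotomies (Sacker and Sell, 1974).

Let $B_j$ be the set of starting points of one-sided infinite chains with first label $j$ and $\inf\ell_i>0$. Put $\Lambda=\bigcup_jB_j$ and $\Omega=\mathbb T\setminus\Lambda$.

**Lemma 3.2.** *Under (c), there is $\lambda\in(0,1)$ with the following properties.*

1. *The $B_j$ are compact and disjoint, and $\sigma_jB_j=\Lambda\setminus B_j$. The map $F$ equal to $\sigma_j$ near $B_j$ satisfies $|(F^n)'|\ge c\lambda^{-n}$ on $\Lambda$.*
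2. *On a closed arc $Q$ disjoint from $B_j$, all $w\in\Gamma_j$ satisfy $|w'|\le A_Q\lambda^{|w|}$ and $|w''|\le A_Q|w'|$. Moreover, $\sum_{w\in\Gamma_j}\sup_Q|w'|<\infty$.*
3. *The set $\Lambda$ has Lebesgue measure zero. For compact $E\subset\Omega$, only finitely many words satisfy $wE\cap E\ne\emptyset$.*

*Proof.* The space of two-sided chains is compact. Hence there is $n_*$ such that, in every such chain, each index $i$ has an index $i'$ within distance $n_*$ with $\ell_{i'}<\ell_i/2$.

Given $a<i<b$, repeat this jump until the index leaves $(a,b)$. This must happen because the weight strictly decreases. The exit is within $n_*$ of an endpoint. With $\lambda=2^{-1/n_*}$, we obtain for all $a\le i\le b$

$$\ell_a\le A\lambda^{i-a}\ell_i\qquad\text{or}\qquad \ell_b\le A\lambda^{b-i}\ell_i. \tag{4}$$

On a one-sided chain with $\inf\ell_i>0$, the second alternative fails for large $b$. Thus $\ell_i\ge A^{-1}\lambda^{-(i-a)}\ell_a$ for all $0\le a\le i$. This condition is closed, so $B_j$ is compact. A point of $B_i\cap B_j$ with $i\ne j$ would give a chain violating (c). Deleting or adding a first step gives $\sigma_jB_j=\bigcup_{i\ne j}B_i$. The chains defining the $B_j$ are therefore the orbits of $F$, which proves part 1.

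Every chain from $Q$ with first label $j$ reaches a weight $\ell_i<\ell_0/A$, at an index that is bounded by compactness. The first alternative in (4) then fails for $a=0$, and the second gives the exponential bound. The identity

$$\frac{w''}{w'}=\sum_i\frac{\sigma_{j_i}''}{\sigma_{j_i}'}(t_{i-1})\,w_{i-1}'$$

gives the bound on $w''$. In particular, these words have *bounded distortion*: $\sup_Q|w'|\le A\inf_Q|w'|$.

If $t$ and $wt$ lie in a compact $E\subset\Omega$, then $1=|w'(t)|\,|(w^{-1})'(wt)|\le A\lambda^{2|w|}$, so $|w|$ is bounded. Also, $\Lambda$ contains no turning point, by part 1. It contains no arc either, since $F^n$ would map that arc injectively onto arbitrarily long arcs.

We may therefore choose a closed arc $J\subset Q\cap\Omega$. The arcs $wJ$ have bounded overlap, and $\sup_Q|w'|\le A|wJ|$ for $w\in\Gamma_j$. This proves summability. Finally, applying $F^n$ to $\Lambda$ shows that

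$$|\Lambda|\le\sum_j\ \sum_{w\in\Gamma_j,\,|w|=n}\ \int_{\Lambda\setminus B_j}|w'|\longrightarrow0 .\qquad\square$$

For Lipschitz $h$, define the Poincaré series

$$T_wh=(-1)^{|w|}(h\circ w)'=|w'|\,h'\circ w,\qquad \Theta_jh=\sum_{w\in\Gamma_j}T_wh,\qquad \Theta h=\sum_{w\in\Gamma}T_wh .$$

Under (c), $\Theta_jh$ converges absolutely almost everywhere off $B_j$, and $\Theta h$ does so on $\Omega$. If $h\in C^2$, both converge absolutely in $C^1$ on compact subsets of these domains.

*Proof of Theorem 3.1.* Clearly (a) implies (b) with $r=1$.

**(b) implies (c).** Given a finite chain, let $\psi$ be a fixed smooth bump rescaled to width $\varepsilon$ around $t_0$. Put $\psi_i=\psi\circ w_i^{-1}$. For any numbers $a_i$, the tuple

$$v_j=\sum_{i:\,j_i=j}(-1)^ia_i(\psi_{i-1}+\psi_i) \tag{5}$$

is admissible, and its sum is $\sum_i(-1)^i(a_i-a_{i+1})\psi_i$.

Suppose first that a nonempty word is the identity on an arc. A shortest such word has even length $n$ and different first and last letters. Shorter nonempty words have nowhere dense fixed sets, so we can choose $t_0$ inside the arc with $t_0,\dots,t_{n-1}$ distinct. Taking $a_1=\dots=a_n=1$ gives $\sum v_j=0$, while $v_{j_1}=-\psi$ near $t_0$. This contradicts (b) as $\varepsilon\to0$.

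Hence every nonempty word has a nowhere dense fixed set. Suppose a two-sided chain has all weights at least $2c$. For fixed $n$, move $t_0$ slightly so that $t_{-n},\dots,t_n$ are distinct and have weights at least $c$. Take $a_i=(1-|i|/n)_+$. Then $v_{j_0}=\psi$ near $t_0$, whereas

$$\Big\|\sum_jv_j\Big\|_{C^r}\le(1+o(1))\,n^{-1}c^{-r}\|\psi\|_{C^r}\qquad(\varepsilon\to0).$$

Thus (b) gives $n\le Kc^{-r}$ for every $n$, which is impossible.

**(c) implies (a).** Let $h=\sum v_j$. In $\Theta_jv_i$, the terms indexed by $w$ and $\sigma_iw$ cancel. The only unpaired term occurs when $i=j$ and $w=\sigma_j$. Therefore, almost everywhere,

$$v_j'=-\Theta_jh\quad\text{off }B_j,\qquad \Theta h=0\quad\text{on }\Omega. \tag{6}$$

Using also $v_j'=h'-\sum_{i\ne j}v_i'$, we get $|v_j'|\le\min(S_j,R_j)\|h'\|_\infty$.

The function $S_j$ is finite and continuous off $B_j$, infinite on $B_j$, and lower semicontinuous. It is therefore continuous into $(0,\infty]$. Since the $B_j$ are disjoint, $\min(S_j,R_j)$ is finite and continuous. This proves (a) with the stated constant.

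**(c) implies (d).** A nonempty even word is conjugate to one whose first and last letters differ. A fixed point with derivative $1$ would thus give a chain with periodic weights, contrary to (c).

Now set $W_j=\{S_j\ge R_j\}$. These sets are closed. On $W_i\cap W_j$ with $i\neq j$, we would have $S_i\ge1+S_j$ and $S_j\ge1+S_i$. Both sums would then be infinite, which is impossible. Finally, $w\mapsto w\sigma_j$ exchanges $\Gamma_j$ with its complement, so

$$S_j=|\sigma_j'|\,R_j\circ\sigma_j,\qquad R_j=|\sigma_j'|\,S_j\circ\sigma_j .$$

Hence $t$ or $\sigma_jt$ lies in $W_j$ for every $t$.

**(d) implies (c).** We use the following theorem of Mañé (1985). Let $Z\ne\mathbb T$ be a compact invariant set of a $C^2$ circle map $P$. If $Z$ contains no critical point and all its periodic points are hyperbolic and repelling, then $|(P^n)'|>1$ on $Z$ for some $n$.

Choose a smooth circle map $P$ equal to $\sigma_j$ near $W_j$, and consider a two-sided chain. At each step, $t_{i-1}$ or $t_i$ lies in $W_{j_i}$. If $t_i\in W_{j_i}$, disjointness forces $t_{i+1}\in W_{j_{i+1}}$. After reversing the chain if necessary, we thus have

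$$t_i\in W_{j_i}\quad\text{exactly for } i\ge i_0, \tag{7}$$

where $i_0=-\infty$ is allowed. For these indices, $P(t_i)=t_{i-1}$ and $\ell_{i-1}/\ell_i=|P'(t_i)|$.

Let $Z$ be the set of limit points of $t_i$ as $i\to+\infty$. It is a compact invariant subset of $\bigcup W_j\ne\mathbb T$. Consecutive points of its orbits lie in different windows, so its periodic points are hyperbolic by nondegeneracy. If none is attracting, Mañé's theorem gives $\ell_i\to0$.

Suppose instead that $Z$ contains an attracting orbit. Each $t_i$ with $i\ge i_0$ is a forward image of points arbitrarily close to that orbit, so it lies on the orbit. If $i_0=-\infty$, then $\ell_i\to0$ as $i\to-\infty$.

If $i_0$ is finite, then $t_{i_0-2}\in W_{j_{i_0-1}}$. The points $t_{i_0-2}$ and $t_{i_0}$ lie in different windows and have the same image under $P$. Since $t_{i_0}$ is periodic, $t_{i_0-2}$ is not. The reversed chain from $t_{i_0-2}$ is again a backward orbit of $P$, and by the preceding paragraph it cannot accumulate on an attracting orbit. Its weights therefore tend to zero.

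**The constant is optimal.** Choose $t\in\Omega$ fixed by no nonempty word. Such points are dense. Take finite nonempty sets $V\subset\Gamma_j$ and $V'\subset\Gamma\setminus\Gamma_j$, over which $|w'(t)|$ sums to $m$ and $m'$. Put $c_w=|w'(t)|/m$ on $V$ and $c_w=-|w'(t)|/m'$ on $V'$.

Let $\psi$ be a narrow bump with $|\psi'(t)|=\|\psi'\|_\infty=1$. Since $\sum c_w=0$, (3) shows that

$$h=\sum_w c_w(-1)^{|w|}\psi\circ w^{-1}$$

is the sum of a smooth admissible tuple. By (6) and part 3 of the lemma, $|v_j'(t)|=1$. As the bump narrows, $\|h'\|_\infty\to1/\min(m,m')$. Enlarging $V$ and $V'$ gives $K\ge\min(S_j(t),R_j(t))$. $\square$

### 3.2 Recovery of the Unknown Constant

**Theorem 3.3 (Uniqueness of the Constant).** *On a stable cycle, a function $h\in C^2(\mathbb T)$ equals $\sum_ju_j(y_j)$ for some Lipschitz $u_j$ if and only if $\Theta h=0$ on $\Omega$.*

*Consequently, (2) determines $\beta$ and the Lipschitz functions $u_j$ if and only if $\Theta G\not\equiv0$. In that case, for any $t\in\Omega$ with $\Theta G(t)\ne0$,*

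$$\beta=\frac{\Theta f(t)}{\Theta G(t)},\qquad\text{and}\qquad v_j'=-\Theta_j(f-\beta G)\ \text{ almost everywhere.}$$

*Proof.* Necessity of $\Theta h=0$ and both formulas follow from (6).

Conversely, suppose $\Theta h=0$. Define $p_j=-\Theta_jh$ off $B_j$, and $p_j=h'+\sum_{i\ne j}\Theta_ih$ off $\Lambda\setminus B_j$. The two definitions agree on $\Omega$, so $p_j\in C^1(\mathbb T)$. By density of $\Omega$, $\sum p_j=h'$.

Reindexing by $w\mapsto w\sigma_j$ gives $|\sigma_j'|\,p_j\circ\sigma_j=-p_j$. Hence $p_j$ has mean zero and a $\sigma_j$-invariant primitive $u_j\circ y_j$. The same identity shows that $p_j$ vanishes at the turning points of $y_j$. Thus $u_j'(y_j)=p_j/\dot y_j$ is bounded. Adjusting one additive constant gives $h=\sum u_j(y_j)$.

If $\Theta G\equiv0$, taking $h=G$ shows that any change in $\beta$ can be absorbed by the $u_j$. $\square$

With only one feature, the series would be $(f-f\circ\sigma_1)'$. This is the derivative of the two-visit subtraction used by Manor and Kohandel. For three or more features, no finite elimination can replace the series.

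**Corollary 3.4.** *On a nondegenerate cycle with $k\ge3$, any finite set of observations of (2) is compatible with every value of $\beta$, even with smooth $u_j$.*

*Proof.* If the sums $\sum u_j(y_j)$ could not interpolate arbitrary values on the set, a nonzero measure supported on it would annihilate every $u_j(y_j)$. Its support would be invariant under every $\sigma_j$, contrary to Remark 2.1. $\square$

Finite data therefore require a quantitative bound on the functions. Suppose $(x,\dot x)$ is observed at equally spaced times around $\mathbb T$, with spacing $D$. Call $(\bar\beta,\bar u)$ *consistent* if each $\bar u_j$ is $L$-Lipschitz and (2) holds at those times.

**Theorem 3.5 (Sharp Error from Sampled Data).** *Suppose the cycle is stable, $k\ge3$, and $\Theta G\not\equiv0$. Then $\delta=\dim_H\mathcal M$ lies in $(0,1)$. If the true $u_j$ are $L/2$-Lipschitz and $D\le D_0$, then*

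$$cLD^{1-\delta}\ \le\ \sup_{\text{consistent}}|\bar\beta-\beta|\ \le\ ALD^{1-\delta}.$$

*The same bounds hold with $|\bar\beta-\beta|$ replaced by $\max_j\operatorname{osc}(\bar u_j-u_j)$, where $\operatorname{osc}=\max-\min$. The constants $c,A,D_0$ depend only on $G$ and the $y_j(t)$.*

The last theorem shows that a lack of windows destroys uniqueness as well as stability.

**Theorem 3.6 (Uniqueness Requires Windows).** *Suppose $k\ge3$, the $y_j(t)$ are real-analytic, and the cycle is nondegenerate. If it has no disjoint windows, then for every finite $r$ the $C^r$ solutions of $\sum_ju_j(y_j(t))\equiv0$ form an infinite-dimensional space.*

**Remark 3.7.** Theorem 3.6 fails for $k=2$. If $\sigma_1\sigma_2$ has irrational rotation number, its continuous invariant functions are constant, so uniqueness holds, as in John (1941). There are no windows in that case, since windows would force $\sigma_1\sigma_2$ to map $W_1$ into its interior, contrary to minimality.

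## 4 Application of the Window Condition

### 4.1 Case 1: Alternating Chemotherapy

Consider a positive periodic solution of (1) satisfying the standing assumption, so that $G=N-1$. Suppose $C_j$ rises on a closed arc $W_j$ and falls elsewhere, and that these arcs are disjoint. Outside $W_j$, the number $|\sigma_j'|$ is the ratio of the falling speed of $C_j$ to its rising speed at the same concentration. Assume

$$0<\theta_-\le|\sigma_j'|\le\theta_+<1\qquad\text{on }\bigcup_{i\ne j}W_i .$$

### 4.2 Case 2: Lotka–Volterra Features

Let $y_1,y_2$ be the prey and predator populations on a Lotka–Volterra orbit. This orbit has the form $E_1(y_1)+E_2(y_2)=E$.

### 4.3 Case 3: Skewed Oscillations

For $k\ge3$ and $0\le a<1$, let

$$y_j(t)=\frac{\sin(t-2\pi j/k)}{1-a\cos(t-2\pi j/k)} .$$

These are sinusoids when $a=0$, and their rises become shorter as $a$ increases.

## 5 Results

### 5.1 Alternating Chemotherapy

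By (7), every chain satisfies $\ell_{i+1}\le\theta_+\ell_i$ on one of its tails. The cycle is therefore stable for any number of drugs. The same argument gives $B_j\subset W_j$.

Suppose $(k-1)\theta_+<1$. Let $t$ lie outside all windows, with $|\sigma_j'(t)|\le\theta_+$ for every $j$. Summing over words gives

$$|\Theta G(t)-\dot N(t)|\le\frac{k\theta_+}{1-(k-1)\theta_+}\,\|\dot N\|_\infty .$$

If $|\dot N(t)|$ exceeds the right side, one period determines $\beta$ and all $k$ dose–response curves up to constants.

For $k\ge3$, let $\mu$ be $\delta$-dimensional Hausdorff measure on $\mathcal M$, which is positive and finite by (8) below. Changing variables gives $\mu(\mathcal M)=\sum_j\int_{\mathcal M\setminus B_j}|\sigma_j'|^\delta\,d\mu$. Hence

$$\frac{\log(k-1)}{\log(1/\theta_-)}\le\delta\le\frac{\log(k-1)}{\log(1/\theta_+)} .$$

For example, three drugs with $\theta_\pm=1/4$ give $\delta=1/2$, so the error in Theorem 3.5 has order $L\sqrt D$.

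### 5.2 Lotka–Volterra Features

For every $\phi$, the sum $\phi(E_1(y_1))-\phi(E-E_2(y_2))$ vanishes on the orbit. A cycle that determines one function per equation in Manor and Kohandel (2025) thus cannot separate a function of the prey from a function of the predator in a single sum.

### 5.3 Skewed Oscillations

The feature $y_j$ rises on $|t-2\pi j/k|\le\arccos a$. Its involution is the boundary action of reflection of the hyperbolic disc in the geodesic joining the ends of this arc, and

$$|\sigma_j'(t)|=\frac{1-a^2}{1-2a\cos(t-2\pi j/k)+a^2}.$$

If $a>\cos(\pi/k)$, the arcs are disjoint and $|\sigma_j'|<1$ off the $j$th arc. The cycle is stable, as in Case 1.

If $a<\cos(\pi/k)$, adjacent geodesics cross, so $\sigma_1\sigma_2$ is a hyperbolic rotation. When its order is finite, (5) gives infinitely many independent solutions of $\sum v_j=0$. Otherwise $\sigma_1\sigma_2$ and $\sigma_2\sigma_3$ are irrational rotations with different centers. They generate a dense subgroup of $\mathrm{PSL}_2(\mathbb R)$, so Proposition A.2 applies. Uniqueness therefore fails for every $a$ below the threshold.

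## 6 Discussion

The count of two equations per level fails because the maps $\sigma_j$ do not preserve length. A short window can hold a copy of the whole range of a feature, and any number of such windows fit in one period. This is the classical ping-pong configuration. Its equivalence with (c) parallels the multicone criterion of Avila, Bochi and Yoccoz (2010) for matrices. For experimental design, it favors staggered, rapid infusions.

The theorems assume exact derivative data, a common factor $C$, and one rise and fall per feature. Within that setting, stability is characterized completely. Uniqueness without stability is excluded only under the hypotheses of Theorem 3.6. In particular, we do not decide uniqueness at the degenerate threshold $a=\cos(\pi/k)$ of Case 3.

## 7 Conclusions and Future Directions

Separate revisits can determine a constant and arbitrarily many unknown functions from one period. For three or more features, elimination requires an infinite series, and the sampling exponent drops by exactly the dimension of a Cantor set. Natural extensions include features with several peaks, a different known factor for each function, and Theorem 3.6 without analyticity.

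## Appendix A. Proofs of Theorems 3.5 and 3.6

A *gap* is a component of $\mathbb T\setminus\mathcal M$. A point $t$ is *expandable* if $|w'(t)|>1$ for some word $w$. On a stable cycle, the non-expandable points form a compact subset of $\Omega$. This set meets every orbit in $\Omega$, as one sees by maximizing $|w'(t)|$ over $w$.

### A.1 Proof of Theorem 3.5

The set $\Lambda$ is nonempty, since otherwise long words would contract the whole circle. Hence $\mathcal M\subset\Lambda$ is a Cantor set of measure zero. The map $F$ is open and expanding on $\mathcal M$.

For $z\in\mathcal M\setminus B_j$, the points $wz$ with $w\in\Gamma_j$ are iterated preimages of $z$ under $F$. Their limit set as $|w|\to\infty$ is closed and $\Gamma$-invariant, so it is $\mathcal M$. Thus $F$ is topologically transitive on $\mathcal M$.

We use the Bowen–Ruelle theorem for conformal expanding repellers (see Przytycki and Urbański, 2010). If a $C^2$ one-dimensional map is open, expanding and transitive on a compact set $\mathcal M$ of dimension $\delta$, then $\delta$-dimensional Hausdorff measure $\mu$ on $\mathcal M$ satisfies

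$$c\rho^\delta\le\mu([z-\rho,z+\rho])\le A\rho^\delta\qquad(z\in\mathcal M,\ \rho\text{ small}). \tag{8}$$

Since $\mathcal M$ is infinite and Lebesgue null, $0<\delta<1$.

Fix $\rho_0$ smaller than a third of the least distance between the sets $B_j$, and put $U_z=[z-\rho_0,z+\rho_0]$. Part 2 of Lemma 3.2 holds uniformly on the arcs $U_z$ with $z\in\mathcal M\setminus B_j$.

**Lemma A.1.** *For a closed arc $Q$ disjoint from $B_j$,*
$$\#\{w\in\Gamma_j:|wQ|\ge\rho\}\le A_Q\rho^{-\delta}.$$

*Proof.* First take $Q=U_z$ with $z\in\mathcal M\setminus B_j$, and consider words with $\rho\le|wQ|<2\rho$. Bounded distortion and (8) give $\mu(wQ)\ge c\rho^\delta$. If $\zeta\in\mathcal M\cap wQ$, then $w^{-1}$ is the word of $F^{|w|}$ at $\zeta$, and $|(F^{|w|})'(\zeta)|$ is comparable to $1/\rho$. Uniform expansion allows only boundedly many such lengths. The arcs $wQ$ thus have bounded overlap on $\mathcal M$. Summing over dyadic scales proves the bound, uniformly in $z$.

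For general $Q$, fix $t\in Q$. By bounded distortion, it suffices to count words with $|w'(t)|\ge\rho$. Call $w\in\Gamma_j$, with last applied letter $\sigma_i$, *near* if $wt$ is within $\rho_0$ of $\mathcal M\cap B_i$. By the first case, a near word and its extensions contribute at most $A(|w'(t)|/\rho)^\delta$ to the count.

If $w$ is not near, there are two possibilities.

- The point $wt$ is within $\rho_0$ of $\mathcal M\setminus B_i$. Since $w^{-1}\in\Gamma_i$, we get $1\le A\lambda^{2|w|}$, so $|w|$ is bounded.
- The point $wt$ lies in one of the finitely many gaps longer than $\rho_0$. By Remark 2.1, the words sending $t$ into a given gap form at most two cosets of a cyclic group.

There are therefore $O(n)$ non-near words of length at most $n$. Every other word equals or extends a first near word along its chain, and there are $O(n)$ first near words of length $n$. The total count is at most $A\sum_nn\lambda^{n\delta}\rho^{-\delta}$. $\square$

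**Upper bound.** Let $(b,v)$ be the difference between a consistent model and the true one. Then $h=bG+\sum v_j$ vanishes at the samples and has Lipschitz constant $L_1\le A(|b|+L)$. For $Q$ as in Lemma A.1 and any arc $J\subset Q$,

$$\Big|\int_J\Theta_jh\Big|\le L_1\sum_{w\in\Gamma_j}\min(D,|wQ|)\le AL_1\int_0^D\rho^{-\delta}d\rho\le AL_1D^{1-\delta}. \tag{9}$$

Choose a closed arc $J\subset\Omega$ with $\int_J\Theta G\ne0$. Since $\Theta h=b\,\Theta G$ and $|\int_Jh'|\le L_1D$, we obtain $|b|\le A(|b|+L)D^{1-\delta}$. For small $D$, this gives $|b|\le ALD^{1-\delta}$.

By (6), $v_j'=-\Theta_jh+b\,\Theta_jG$. Hence (9) bounds the oscillation of $v_j$ on $Q$, and so on $\sigma_jQ$, by $ALD^{1-\delta}$. Finitely many such arcs cover $\mathbb T$, because $B_j\cap\sigma_jB_j=\emptyset$.

**Lower bound.** We replace $G$ by a localized function with the same series, and then hide many copies of it between the samples.

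Fix $z_0\in\mathcal M$ and finitely many words whose images of $z_0$ are $\rho_0/2$-dense in $\mathcal M$. Choose a closed arc $I$ centered at $z_0$ whose images under these words are shorter than $\rho_0/2$. Every $U_z$ with $z\in\mathcal M$ then contains one of these images.

Every orbit in $\Omega$ meets both the interior of $I$ and the compact set of non-expandable points. There is therefore a smooth $\chi_0\ge0$, compactly supported in $\Omega\cap\operatorname{int}I$, that is positive somewhere on each such orbit. The sum $\sum_w\chi_0\circ w$ is locally finite on $\Omega$. Dividing $\chi_0$ by it gives a smooth $\chi$ with $\sum_w\chi\circ w=1$ on $\Omega$. Since $|\Lambda|=0$,

$$\int\chi\,\Theta G=\sum_w\int(\chi\circ w^{-1})\,G'=\int_\Omega G'=0 .$$

Thus $\chi\,\Theta G=\Phi'$ for some $\Phi\in C^2$ supported in $I$. The identity $|w'|\,(\Theta G)\circ w=\Theta G$ gives $\Theta\Phi=\Theta G$.

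Given $z\in\mathcal M$ and small $\rho$, pull back $U_{F^nz}$ along the orbit of $z$, taking the first $n$ for which the result has length at most $\rho$. By bounded distortion, we obtain a word $w$ with

$$wI\subset[z-\rho,z+\rho],\qquad |w'|\ge c\rho\ \text{ on }I .$$

Take $\rho=\eta D$. By (8), there are at least $c\rho^{-\delta}$ disjoint arcs of radius $\rho$ centered in $\mathcal M$. Also by (8), at most $AD^{-\delta}$ samples lie within $D/4$ of $\mathcal M$. For a small fixed $\eta$, we can therefore choose a set $V$ of at least $D^{-\delta}$ words such that the arcs $wI$ are disjoint and contain no sample, and $|w'|\ge cD$ on $I$. For $b>0$, set

$$h=\frac b{\#V}\sum_{w\in V}(-1)^{|w|}\Phi\circ w^{-1}.$$

This function vanishes at the samples, satisfies $\Theta h=b\,\Theta G$, and has $\|h'\|_\infty\le AbD^{\delta-1}$. By Theorems 3.3 and 3.1,

$$h-bG=\sum_j\tilde v_j,\qquad \tilde v_j=\tilde u_j\circ y_j,\qquad\|\tilde v_j'\|_\infty\le AbD^{\delta-1}.$$

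It remains to control $\tilde u_j'$ near the turning points. These lie in $\Omega$, where $\Theta_jh$ is $b$ times an average of subseries of $\Theta\Phi$. Absolute convergence in $C^1$ gives $|\tilde v_j''|\le Ab$ on fixed neighborhoods of the turning points of $y_j$, at which $\tilde v_j'$ vanishes. Hence $\operatorname{Lip}(\tilde u_j)\le AbD^{\delta-1}$.

For $b=cLD^{1-\delta}$ with $c$ small, the model $(\beta+b,\,u+\tilde u)$ is consistent. Finally, $\sum\tilde v_j=-bG$ at the samples and $G$ is not constant, so some $\tilde u_j$ has oscillation at least $cb$. $\square$

### A.2 Proof of Theorem 3.6

**Proposition A.2.** *If every point of $\mathbb T$ is expandable, then for every finite $r$ the $C^r$ solutions of $\sum u_j(y_j)=0$ form an infinite-dimensional space.*

*Proof.* Choose $\kappa>1$, words $w_1,\dots,w_n$, and a smooth partition of unity $\chi_1,\dots,\chi_n$ with $|w_i'|\ge\kappa$ on the support of $\chi_i$. Define

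$$\mathcal Ph=\sum_i(-1)^{|w_i|}(\chi_ih)\circ w_i^{-1}.$$

Then $\|(\mathcal Ph)^{(r)}\|_\infty\le n\kappa^{-r}\|h^{(r)}\|_\infty+A_r\|h\|_{C^{r-1}}$. Take $r$ so large that $n\kappa^{-r}<1$. Since $C^r$ embeds compactly in $C^{r-1}$, the operators $1-\tau\mathcal P$ with $0\le\tau\le1$ are semi-Fredholm on $C^r$. By homotopy they have index zero.

By (3), the range of the map $v\mapsto\sum v_j$ on admissible $C^r$ tuples contains the range of $1-\mathcal P$. It therefore has finite codimension and is closed. If the kernel were finite-dimensional, condition (b) of Theorem 3.1 would follow. The cycle would then be stable and have a non-expandable point, a contradiction.

The kernel is thus infinite-dimensional for all large $r$. An even $C^{2r}$ function of $s$ is a $C^r$ function of $s^2$ (Whitney, 1943). Applying this in Morse coordinates at the turning points transfers the conclusion from $v_j$ to $u_j$. $\square$

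We use the following consequence of the main theorem of Deroin, Kleptsyn and Navas (2018). Consider a finitely generated nonabelian free group of orientation-preserving analytic circle diffeomorphisms with no finite orbit. Every point of its minimal set at which all derivatives are at most $1$ is fixed by a nontrivial element.

By nondegeneracy, $\Gamma^+$ acts faithfully, so this theorem applies. An element fixing a non-expandable point must have derivative $1$ there, which is excluded. Every point of $\mathcal M$ is therefore expandable. If $\mathcal M=\mathbb T$, Proposition A.2 finishes the proof.

Suppose that $\mathcal M$ is a Cantor set. We prove condition (c), which gives windows and so contradicts the hypothesis. The argument uses expansion sequences in the manner of Sullivan (1985). Regard $\Gamma$ as a tree in which $w$ is adjacent to each $\sigma_jw$. Two-sided chains correspond to lines through the identity.

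**Chains in $\mathcal M$.** There are $\kappa>1$, $\rho>0$, and finitely many words such that, for each $z\in\mathcal M$, one of them expands by at least $\kappa$ on $[z-\rho,z+\rho]$. Applying such words successively from $z$ gives words $e_n$ for which $|e_n'(z)|$ grows geometrically. The inverse $e_n^{-1}$ contracts the $\rho$-neighborhood of $e_nz$ at each stage, so it has uniformly bounded distortion there.

Let $\tilde e_m$ be the corresponding sequence for $\sigma_jz$. Choose $m=m(n)$ so that $|\tilde e_m'(\sigma_jz)|$ is comparable to $|e_n'(z)|$. Then $\tau_n=\tilde e_m\sigma_je_n^{-1}$ has $|\tau_n'|$ bounded above and below on an arc of fixed radius about $e_nz$.

That arc contains one of a fixed finite family of gaps. Its image under $\tau_n$ has length bounded below, so it also belongs to a finite family. By Remark 2.1 and nondegeneracy, only finitely many words carry a given endpoint to a given endpoint with derivative bounded above and below. Hence the $\tau_n$ take finitely many values.

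Now fix $z\in\mathcal M$, and put $\varphi(w)=\log|w'(z)|$, a Lipschitz function on the tree. From any vertex $w$, the expansion sequence of $wz$ gives a path with bounded steps, along which $\varphi$ increases by at least $\log\kappa$ per step. This path is a quasi-geodesic with uniform constants. It stays uniformly close to a ray from $w$, and at distance $n$ along that ray we have $\varphi\ge\varphi(w)+cn-A$.

By the finiteness of the $\tau_n$, the rays from adjacent vertices converge to the same end. Thus all these rays converge to one end $\xi$. Any line has an end different from $\xi$, and the rays to $\xi$ from its distant vertices on that side pass through a common vertex. Hence $\varphi\to-\infty$ on that side, which proves (c) for chains in $\mathcal M$.

**Chains outside $\mathcal M$.** Suppose $\inf\ell_i>0$, and let $J_i$ be the gap containing $t_i$.

Assume first that $|J_i|\to0$ as $i\to+\infty$. By compactness, the halving property in the proof of Lemma 3.2 holds for chains in $\mathcal M$. By continuity it holds along our chain at all large indices, and so does (4). Since the weights are bounded below, there is $n$ with $\ell_{i+n}\ge3\ell_i$ for all large $i$. Uniform continuity of the derivatives then gives $|J_{i+n}|\ge2|J_i|$ for all large $i$, a contradiction. The same argument applies as $i\to-\infty$.

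In each direction, some gap therefore recurs infinitely often. The stabilizer of $J_0$ in $\Gamma^+$ is then infinite, so by Remark 2.1 it is generated by one word $s$. In each direction, infinitely many $w_i$ lie at bounded distance from powers of $s$. The line is consequently the axis of $s$, and it contains every $s^m$. Thus $\inf_{m\in\mathbb Z}(s^m)'(t_0)>0$.

However, $s$ fixes the endpoints of $J_0$, and all its fixed points are hyperbolic. Hence $(s^m)'(t_0)\to0$ in at least one direction. This contradiction proves (c) and completes the proof. $\square$
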